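\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\mathrm{len}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf On the exact price of learning in augmented Lagrangian schemes for misspecified convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex programs whose objective and constraints are Lipschitz in an unknown parameter $\theta^*$ and which have a multiplier of norm at most $R$. The $k$th augmented Lagrangian subproblem is built from an estimate $\theta_k$. For every sequence of estimates, penalties and duality-gap tolerances, we determine the exact dimension-free minimax error of deterministic schemes that see the problem only through these subproblems. It is the value of a convex program over random tours through the estimates, and an accelerated multiplier update attains it. For a constant penalty and exact subproblems, the formula settles the comparison between simultaneous and sequential learning in this model. If the learning errors are nonincreasing, no scheme is faster than the best sequential one by more than a factor $1.7365\ldots+o(1)$, and this constant is sharp. On the other hand, there are learning sequences on which every scheme that always uses the newest estimate is polynomially slower. We also treat gradient and subgradient oracles.
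\end{abstract}

\section{Introduction}
Suppose that we must solve the convex program
\begin{equation}
\min_{x\in X}\ f(x;\theta^*)\quad\text{subject to}\quad h(x;\theta^*)\le 0, \tag{$\mathcal C(\theta^*)$}
\end{equation}
where $h$ takes values in $\R^m$. The vector $\theta^*\in\R^d$ is not available, but a learning process supplies estimates $\theta_1,\theta_2,\ldots$, one per round. These can be used in two ways.

\noindent{\bf Sequential approaches.} One waits until some round $s$ and then solves $\mathcal C(\theta_s)$. The error in $\theta_s$ is never corrected.

\noindent{\bf Simultaneous approaches~\cite{JS,AS}.} One takes an optimization step in every round, using the newest estimate. No time is spent waiting, but the problem changes at every step.

Simultaneous schemes were developed for stochastic problems in~\cite{JS}, for deterministic first-order methods in~\cite{AS}, and through online optimization in~\cite{HK}. Ahmadi, Aybat and Shanbhag~\cite{AAS} handled misspecified constraints by an inexact augmented Lagrangian (AL) scheme. For a linearly convergent learner and a constant penalty, they proved a rate of $\mathcal O(1/k)$ for dual suboptimality and $\mathcal O(1/\sqrt k)$ for infeasibility, and they raised the question of how learning affects complexity. Conic constraints and increasing penalties are covered in~\cite{AAS2}. An $\mathcal O(1/k)$ rate for variational inequalities with nonlinear constraints was recently obtained under Slater's condition~\cite{Dey}. These results are upper bounds for particular schemes. They do not say how much of the cost of learning is unavoidable, or whether simultaneous schemes are actually faster than sequential ones.

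We answer both questions for deterministic schemes that access the problem through AL subproblems, with no restriction on the dimensions. We assume convexity, compactness of $X$, Lipschitz dependence on $\theta$, and a multiplier of norm at most $R$. Our contributions are as follows.
\begin{enumerate}
\item[(i)] After $N$ rounds with penalties $\rho_k$, the minimax primal error and the minimax dual error both equal
\begin{equation}
\Delta_N\triangleq\min_{\cT}\Big\{\E[\len(\cT)]+\frac{R^2}{4}\max_{k\le N}\frac{\PP(\cT\text{ starts at }k)^2}{\rho_k\,\PP(\cT\text{ visits }k)}\Big\}.\label{eq:main}
\end{equation}
Here $\cT$ is a random tour that leaves $\theta^*$, visits some estimates in chronological order, and returns to $\theta^*$. If only the constraints are misspecified, the minimax error is still at least $\Delta_N/2$.
\item[(ii)] Suppose that the penalty is constant, subproblems are exact and learning errors are nonincreasing. Then whatever a scheme can guarantee in $N$ rounds, a well-timed sequential scheme guarantees in $(\kappa+o(1))N$ rounds. The constant $\kappa=1.7365\ldots$ is best possible.
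\item[(iii)] In the same setting, there is a sequence with errors $k^{-2}$ for which the best simultaneous scheme has error $\Theta(N^{-3/2})$, while a sequential scheme has error $\mathcal O(N^{-2})$.
\item[(iv)] Formula~\eqref{eq:main} also gives the exact minimax error of gradient methods for smooth unconstrained problems. For subgradient methods on Lipschitz constrained problems, a water-filling formula is exact up to one oracle call.
\end{enumerate}

AL schemes are proximal methods applied to the dual~\cite{Rock}. Without learning or inexactness, our optimal scheme reduces to G\"uler's second proximal method~\cite{Guler}, which was analyzed tightly in~\cite{BTB} and shown to be optimal in~\cite{JDR}. The corresponding exact results for gradient and subgradient methods are in~\cite{KF,Drori,DTeb}. Our lower bounds use the resisting oracle of~\cite{NY}, and the link between performance certificates and hard instances is in the spirit of~\cite{DT1,DT2}. Devolder, Glineur and Nesterov~\cite{DGN,DGN2} showed that acceleration accumulates oracle errors, and found the order of this trade-off for their inexact oracle. That mechanism underlies (iii). What is new here is the exact value, its dependence on the geometry of the learning sequence, and the resulting comparison with sequential schemes.

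Section~\ref{sec:prelim} gives the model and the scheme, Section~\ref{sec:rate} contains the rate statements, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We fix $R,L>0$, a horizon $N$, penalties $\rho_k>0$, tolerances $\alpha_k\ge0$, and vectors $\theta_1,\ldots,\theta_N,\theta^*$. The norm on the parameter space is arbitrary, and all other norms are Euclidean. Write
\[
\delta(\theta,\theta')\triangleq L\|\theta-\theta'\|,\qquad \delta_{jk}\triangleq\delta(\theta_j,\theta_k),\qquad \eps_k\triangleq\delta(\theta_k,\theta^*).
\]
For $\sigma\in(0,\infty]$, let $\Lambda_\sigma\triangleq\{\mu\in\R^m_+:\|\mu\|\le\sigma\}$. For $\mu\ge0$, the Lagrangian and the dual function are
\[
\cL_0(x,\mu;\theta)\triangleq f(x;\theta)+\mu^\top h(x;\theta),\qquad g_0(\mu;\theta)\triangleq\min_{x\in X}\cL_0(x,\mu;\theta).
\]

\begin{assumption}\label{as:prob}
\begin{enumerate}
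\item[]
\item[(i)] $X\subseteq\R^n$ is compact and convex. For every $\theta$, the functions $f(\cdot;\theta)$ and $h_i(\cdot;\theta)$ are continuous and convex on $X$.
\item[(ii)] $|f(x;\theta)-f(x;\theta')|+R\,\|h(x;\theta)-h(x;\theta')\|\le\delta(\theta,\theta')$ for all $x\in X$ and all $\theta,\theta'$.
\item[(iii)] $\mathcal C(\theta^*)$ is feasible with optimal value $f^*$, and $g_0(\lambda^*;\theta^*)=f^*$ for some $\lambda^*\in\Lambda_R$.
\end{enumerate}
\end{assumption}
If $f$ and $h$ are Lipschitz in $\theta$ with constants $L_f$ and $L_h$, then (ii) holds with $L=L_f+RL_h$. The problems $\mathcal C(\theta_k)$ may be infeasible. We do not impose the pseudo-Lipschitz condition of~\cite{AAS} on the minimizers of $\cL_0$, so our lower bounds concern the class without that condition.

The primal error of $x\in X$ and the dual error of $\lambda\ge0$ are
\[
e_P(x)\triangleq f(x;\theta^*)-f^*+R\,\|[h(x;\theta^*)]_+\|,\qquad e_D(\lambda)\triangleq f^*-g_0(\lambda;\theta^*).
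\]
Since $f(x;\theta^*)-f^*\ge-\|\lambda^*\|\,\|[h(x;\theta^*)]_+\|$, we have $e_P(x)\ge(R-\|\lambda^*\|)\,\|[h(x;\theta^*)]_+\|\ge0$. Thus $e_P$ controls both infeasibility and $|f(x;\theta^*)-f^*|$ when $R>\|\lambda^*\|$.

For $\lambda\in\R^m$, the augmented Lagrangian is
\begin{equation}
\cL^\sigma_\rho(x,\lambda;\theta)\triangleq\max_{\mu\in\Lambda_\sigma}\Big\{\cL_0(x,\mu;\theta)-\tfrac1{2\rho}\|\mu-\lambda\|^2\Big\}.\label{eq:AL}
\end{equation}
The maximizer is the projection $\Pi_{\Lambda_\sigma}(\lambda+\rho h(x;\theta))$, which equals $[\lambda+\rho h(x;\theta)]_+$ times a scalar in $(0,1]$. The choice $\sigma=\infty$ gives the classical function, and $\sigma=R$ gives a safeguarded version.

\begin{assumption}\label{as:oracle}
In round $k$, the scheme chooses $\lambda_k\in\R^m$ and $\sigma\in\{R,\infty\}$. It receives a point $x_k\in X$ and the values $f(x_k;\theta_k)$, $h(x_k;\theta_k)$, where
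\begin{equation}
\cL_0(x_k,\mu_k;\theta_k)\le g_0(\mu_k;\theta_k)+\alpha_k,\qquad \mu_k\triangleq\Pi_{\Lambda_\sigma}\big(\lambda_k+\rho_kh(x_k;\theta_k)\big).\label{eq:crit}
\end{equation}
After round $N$, it returns $\bar x\in X$ and $\bar\lambda\in\R^m_+$. Its choices are arbitrary deterministic functions of $X$, $m$, the quantities fixed above, and the answers received.
\end{assumption}
We call such a scheme \emph{simultaneous}. A \emph{minimax error} is the infimum over schemes of the supremum over all dimensions, all problems satisfying Assumption~\ref{as:prob}, and all valid answers.

\smallskip\noindent{\bf Remark:} Condition~\eqref{eq:crit} says that $(x_k,\mu_k)$ has duality gap at most $\alpha_k$ in the saddle problem $\min_{x\in X}\cL^\sigma_{\rho_k}(x,\lambda_k;\theta_k)$. This problem has a saddle point, and the maximizer in~\eqref{eq:AL} is unique. Hence, for $\alpha_k=0$, the condition says exactly that $x_k$ minimizes the augmented Lagrangian. In general, it implies the $\alpha_k$-suboptimality required in~\cite{AAS}, so our lower bounds also hold under that criterion.

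\smallskip
A \emph{tour} is a nonempty set $S=\{k_1<\dots<k_r\}\subseteq\{1,\ldots,N\}$. Its length includes a toll $\alpha_k$ at each stop:
\[
\len(S)\triangleq\eps_{k_1}+\sum_{i=1}^{r-1}\delta_{k_ik_{i+1}}+\eps_{k_r}+\sum_{k\in S}\alpha_k .
\]
For a random tour $\cT$, let $\pi_{jk}$ be the probability that $j<k$ are consecutive stops, and define
\[
p_k\triangleq\PP(k=\min\cT),\qquad q_k\triangleq\PP(k\in\cT)=p_k+\sum_{j<k}\pi_{jk},\qquad \cM\triangleq\max_k\frac{p_k^2}{\rho_kq_k},
\]
with $0/0=0$. Then $\Delta_N$ is the minimum of $\E[\len(\cT)]+R^2\cM/4$ over all distributions of $\cT$. The minimum is attained because $p^2/q$ is continuous on $\{0\le p\le q\}$. The objective depends only on the edge probabilities, which form a unit flow in an acyclic network. So $\Delta_N$ is the value of a second-order cone program with $\mathcal O(N^2)$ variables.

We close this section with the scheme associated with a random tour. The scheme itself is deterministic.

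\begin{algorithm}[h]
\caption{Misspecified aug. Lag. scheme driven by a random tour}\label{alg}
Given a distribution of $\cT$ and $0<\eta\le2/\cM$, set $z_0=0$. For $k=1,\ldots,N$, set $z_k=z_{k-1}$ if $q_k=0$, and otherwise:
\begin{enumerate}
\item[(1)] $\lambda_k=\big(p_kz_{k-1}+\sum_{j<k}\pi_{jk}\mu_j\big)/q_k$;
\item[(2)] find $x_k,\mu_k$ satisfying~\eqref{eq:crit} with $\sigma=R$;
\item[(3)] $z_k=z_{k-1}+\eta p_kr_k$, where $r_k=(\mu_k-\lambda_k)/\rho_k$.
\end{enumerate}
Return $\bar x=\E[x_{\min\cT}]$ and $\bar\lambda=\E[\mu_{\max\cT}]$.
\end{algorithm}

\section{Rate of convergence analysis}\label{sec:rate}
We first bound the error of Algorithm~\ref{alg}.

\begin{theorem}[\textbf{Bound on primal and dual errors}]\label{th:upper}
Let Assumption~\ref{as:prob} hold. Then Algorithm~\ref{alg} satisfies
\[
e_P(\bar x)+e_D(\bar\lambda)\le\E[\len(\cT)]+\frac{R^2}{2\eta}.
\]
For an optimal distribution and $\eta=2/\cM$, the right-hand side equals $\Delta_N$.
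\end{theorem}
\begin{proof}
Let $V_k=\cL_0(x_k,\mu_k;\theta_k)$ and fix $\mu\in\Lambda_R$. The projection in~\eqref{eq:crit} gives $\ip{h(x_k;\theta_k)-r_k}{\mu-\mu_k}\le0$, so
\begin{equation}
\cL_0(x_k,\mu;\theta_k)\le V_k+\ip{r_k}{\mu-\mu_k}.\label{eq:sub}
\end{equation}
By Assumption~\ref{as:prob}(ii), replacing $\theta$ by $\theta'$ changes $\cL_0$ on $X\times\Lambda_R$ by at most $\delta(\theta,\theta')$. We obtain one inequality for each kind of edge in a tour:
\begin{align}
\cL_0(x_k,\mu;\theta^*)-V_k&\le\eps_k+\ip{r_k}{\mu-\mu_k},\label{eq:e1}\\
V_j-V_k&\le\alpha_j+\delta_{jk}+\ip{r_k}{\mu_j-\mu_k},\label{eq:e2}\\
V_k-g_0(\mu_k;\theta^*)&\le\alpha_k+\eps_k.\label{eq:e3}
\end{align}
The first follows from~\eqref{eq:sub} and the third from~\eqref{eq:crit}. For the second, \eqref{eq:crit} gives $V_j-\alpha_j\le\cL_0(x_k,\mu_j;\theta_j)\le\cL_0(x_k,\mu_j;\theta_k)+\delta_{jk}$, and we apply~\eqref{eq:sub} at $\mu_j$.

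Add~\eqref{eq:e1} at the first stop of $\cT$, \eqref{eq:e2} at each pair of consecutive stops, and~\eqref{eq:e3} at the last stop. The terms $V_k$ cancel. Taking expectations, and using the convexity of $\cL_0$ in $x$, the concavity of $g_0$ and Step~1, we get
\begin{align}
\cL_0(\bar x,\mu;\theta^*)-g_0(\bar\lambda;\theta^*)
&\le\E[\len(\cT)]+\sum_k\Big\langle r_k,\ p_k\mu+\sum_{j<k}\pi_{jk}\mu_j-q_k\mu_k\Big\rangle\notag\\
&=\E[\len(\cT)]+\sum_k\Big(p_k\ip{r_k}{\mu-z_{k-1}}-\rho_kq_k\|r_k\|^2\Big).\label{eq:sum}
\end{align}
By Step~3,
\[
p_k\ip{r_k}{\mu-z_{k-1}}=\frac{\|z_{k-1}-\mu\|^2-\|z_k-\mu\|^2}{2\eta}+\frac{\eta p_k^2}{2}\|r_k\|^2 .
\]
Since $\eta p_k^2\le2\rho_kq_k$, the last sum in~\eqref{eq:sum} is at most $\|\mu\|^2/(2\eta)\le R^2/(2\eta)$. The maximum of the left-hand side of~\eqref{eq:sum} over $\mu\in\Lambda_R$ is $e_P(\bar x)+e_D(\bar\lambda)$.
\end{proof}

\noindent{\bf Remark:} Let $\rho_k=\rho$, let $\cT$ be a uniformly random singleton, and take $\eta=\rho N$. Then $\lambda_{k+1}=\mu_k$, and Algorithm~\ref{alg} is the safeguarded form of the scheme in~\cite{AAS}. Its error is at most $R^2/(2\rho N)+\frac1N\sum_k(2\eps_k+\alpha_k)$ for every learner.

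\smallskip
Next, we show that no scheme improves on $\Delta_N$. The hard instance is built from the dual of~\eqref{eq:main}.

\begin{lemma}\label{lem:dual}
For every $\Delta<\Delta_N$ there are numbers $b_k\ge0$, $c_k>0$ and $u_k$ such that $\sum_k\rho_kb_k^2/c_k<R^2$ and, for all $k$,
\begin{equation}
u_k-\eps_k\le b_k,\qquad u_k-c_k+\alpha_k=\max\Big\{\Delta-\eps_k,\ \max_{i>k}\,(u_i-\delta_{ki})\Big\}.\label{eq:chain}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the convex set of pairs $(b,c)$ with $b\ge0$, $c>0$ and $\sum_k\rho_kb_k^2/c_k<R^2$. We have
\[
b_kp_k-c_kq_k\le\frac{\rho_kb_k^2}{c_k}\cdot\frac{p_k^2}{4\rho_kq_k},
\]
with equality when $b_kp_k=2c_kq_k$. Concentrating $(b,c)$ on an index that attains $\cM$ shows that
\[
\frac{R^2\cM}4=\sup_{(b,c)\in\mathcal K}\sum_k(b_kp_k-c_kq_k)=\sup_{(b,c)\in\mathcal K}\E\Big[b_{\min\cT}-\sum_{k\in\cT}c_k\Big].
\]
The distributions of $\cT$ form a compact simplex, and the expression is affine in each argument. The minimax theorem therefore gives
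\[
\Delta_N=\sup_{(b,c)\in\mathcal K}\ \min_S\Big\{\len(S)+b_{\min S}-\sum_{k\in S}c_k\Big\}.
\]
Choose $(b,c)$ for which this minimum is at least $\Delta$, and define $u_N,\ldots,u_1$ by the equation in~\eqref{eq:chain}. Unrolling the recursion yields
\[
u_k-\eps_k=\max_{S:\,\min S=k}\Big\{\Delta+\sum_{i\in S}c_i-\len(S)\Big\}\le b_k.\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Exact minimax error}]\label{th:exact}
Under Assumptions~\ref{as:prob} and~\ref{as:oracle}, the minimax values of $e_P(\bar x)$, of $e_D(\bar\lambda)$ and of their sum all equal $\Delta_N$. The lower bounds already hold for linear programs over a simplex.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, it suffices to prove the lower bounds for $e_P$ and $e_D$. Fix a scheme and $0<\Delta<\Delta_N$, and take $b,c,u$ from Lemma~\ref{lem:dual}. Set $b_{N+1}=\Delta$. Since the inequality in the lemma is strict, we can choose $s_1,\ldots,s_{N+1}>0$ (with $s_{N+1}$ large) and $y\in\R^{N+1}$ such that
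\[
\rho_ks_k^2<c_k\ \ (k\le N),\qquad s_ky_k>b_k\ \ (k\le N+1),\qquad\|y\|<R .
\]
Let $\bar s=\max_{k\le N}s_k$, and choose $\gamma>0$ so small that
\begin{equation}
\rho_ks_k(s_k+2\gamma\bar s)\le c_k\ \ (k\le N),\qquad s_k\Big(y_k-\gamma\sum_iy_i\Big)\ge b_k\ \ (k\le N+1).\label{eq:gamma}
\end{equation}
For any subspace of $\R^m$ of dimension at most $2N+1$, some coordinate vector has a projection onto it of squared norm at most $(2N+1)/m$. So we can fix $m$ large enough that every such subspace is orthogonal to a unit vector lying within $\gamma$ of a coordinate vector. All vectors $v_k$ below are chosen in this way.

\noindent{\bf The instance.} Let $X$ be a simplex with vertices numbered $1,\ldots,N$ and $n'\ge2$ spare vertices. The functions $f$ and $h$ are linear in $x$, so we specify a pair (cost, constraint vector) at each vertex. Vertex $k$ carries
\[
\big(\delta(\theta,\theta_k)-u_k,\ s_kv_k\big).
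\]
The vector $v_k$ is chosen once $\lambda_k$ is known, orthogonal to $[\lambda_k]_+$ and to $\mu_j,v_j$ for all $j<k$. The answer $x_k$ is an exact minimizer of the augmented Lagrangian over the face spanned by vertices $1,\ldots,k$. After the last round, we choose $v_{N+1}$ orthogonal to $\bar\lambda$ and to all $\mu_j,v_j$, $j\le N$. The spare vertices become copies of vertex $1$, apart from the following \emph{special} vertices.
\begin{itemize}
\item For the primal bound, the spare vertex of least weight in $\bar x$ carries $(\delta(\theta,\theta^*)-\Delta,\ 0)$.
\item For the dual bound, two spare vertices carry $(\delta(\theta,\theta^*)-\Delta,\ s_{N+1}v_{N+1})$ and $(\delta(\theta,\theta^*),\ 0)$.
\end{itemize}
In both cases, Assumption~\ref{as:prob}(i)--(ii) holds.

\noindent{\bf Validity of the answers.} Let $h^k=h(x_k;\theta_k)$. Then $\|h^k\|\le\bar s$ and $0\le\ip{v_k}{h^k}\le s_k$. Each coordinate of $w=[\lambda_k+\rho_kh^k]_+-[\lambda_k]_+$ is at most that of $\rho_kh^k$ in absolute value. If $e$ is the coordinate vector near $v_k$, then
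\[
|\ip{v_k}{w}|\le\rho_k|\ip{e}{h^k}|+\gamma\rho_k\bar s\le\rho_k(s_k+2\gamma\bar s).
\]
Now $\mu_k$ is $[\lambda_k]_++w$ times a scalar in $(0,1]$, and $v_k\perp[\lambda_k]_+$. So~\eqref{eq:gamma} gives $s_k\ip{v_k}{\mu_k}\le c_k$. The point $x_k$ minimizes $\cL_0(\cdot,\mu_k;\theta_k)$ over its face, and comparison with vertex $k$ gives
\[
\cL_0(x_k,\mu_k;\theta_k)\le c_k-u_k .
\]
Since $v_i\perp\mu_k$ for $i>k$, the value of $\cL_0(\cdot,\mu_k;\theta_k)$ at vertex $i>k$ is $\delta_{ki}-u_i$. At a special vertex it is at least $\eps_k-\Delta$. By~\eqref{eq:chain}, these values are all at least $c_k-u_k-\alpha_k$. Hence~\eqref{eq:crit} holds on all of $X$.

\noindent{\bf The errors.} Let $\lambda^\circ=[\sum_ky_kv_k]_+$, so that $\|\lambda^\circ\|\le\|y\|<R$. The vector $\sum_ky_kv_k$ lies within $\gamma\sum_ky_k$ of $\R^m_+$, and hence of $\lambda^\circ$. By~\eqref{eq:gamma}, $s_k\ip{v_k}{\lambda^\circ}\ge b_k$ for all $k\le N+1$. Together with~\eqref{eq:chain}, this shows that $\cL_0(\cdot,\lambda^\circ;\theta^*)\ge0$ at every vertex that is not special.

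In the primal instance, the special vertex is feasible with cost $-\Delta$, and $g_0(\lambda^\circ;\theta^*)=-\Delta$. So $f^*=-\Delta$, and Assumption~\ref{as:prob}(iii) holds with $\lambda^*=\lambda^\circ$. The special vertex has weight at most $1/n'$ in $\bar x$, which gives
\[
e_P(\bar x)\ge\cL_0(\bar x,\lambda^\circ;\theta^*)-f^*\ge(1-1/n')\Delta .
\]
In the dual instance, $\cL_0(\cdot,\lambda^\circ;\theta^*)\ge0$ at every vertex, and the second special vertex is feasible with cost $0$. So $f^*=0$, and $\lambda^\circ$ is again a multiplier. The first special vertex gives $g_0(\bar\lambda;\theta^*)\le-\Delta$, that is, $e_D(\bar\lambda)\ge\Delta$. Letting $n'\to\infty$ and $\Delta\uparrow\Delta_N$ completes the proof.
\end{proof}

The instance above has a misspecified objective. Misspecified constraints alone are almost as costly.

\begin{proposition}[\textbf{Misspecification in the constraints only}]\label{pr:con}
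If, in addition to Assumptions~\ref{as:prob} and~\ref{as:oracle}, $f$ does not depend on $\theta$, then the three minimax errors lie in $[\Delta_N/2,\Delta_N]$.
\end{proposition}
\begin{proof}
Carry out the preceding construction with $L/\sqrt2$ and $R_0=R/\sqrt2$ in place of $L$ and $R$. The corresponding value of~\eqref{eq:main} is at least $\Delta_N/2$. Add one constraint $h_0\le0$, with multiplier $\tau$. A vertex with cost $C(\theta)$ now receives cost $C(\theta^*)$ and $h_0=(C(\theta)-C(\theta^*))/R_0$. Then Assumption~\ref{as:prob}(ii) holds for the original $L$ and $R$.

Let $B$ bound all the original costs in absolute value at $\theta_1,\ldots,\theta_N,\theta^*$. Add a vertex with cost $-KR_0-B$, with $h_0=K$, and with all other constraint values zero. Include it in every face. Since $\|y\|<R_0$, we can take $K>0$ so large that $(R_0+B/K)^2+\|y\|^2\le R^2$.

Consider round $k$. The bound on $\ip{v_k}{\mu_k}$ is unaffected. In $\cL_0$, the original cost $C(\theta_k)$ is replaced by $C(\theta^*)+(\tau/R_0)(C(\theta_k)-C(\theta^*))$, where $\tau$ is the new coordinate of $\mu_k$. If $\tau\le R_0$, the new vertex has value at most $-B$, while the later and special vertices have values at least $-B$. So the answer is valid.

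If $\tau=R_0$, the earlier comparison with vertex $k$ applies. It persists for $\tau>R_0$, because $C(\theta_k)-C(\theta^*)$ equals $-\eps_k/\sqrt2$ at vertex $k$ and is at least this large at every other original vertex.

Finally, at $\theta^*$ and $\tau=R_0+B/K$, the new vertex has value $0$ and all other values are unchanged. The error bounds follow as before, with the multiplier $(R_0+B/K,\lambda^\circ)$.
\end{proof}

An optimal distribution in~\eqref{eq:main} depends on the distances between the estimates. The next result covers the case in which only a learning rate is known, as in~\cite{AAS}.

\begin{corollary}[\textbf{Known error bounds}]\label{cor:bounds}
Let Assumptions~\ref{as:prob} and~\ref{as:oracle} hold, but suppose that all that is known in advance about the estimates is $\eps_k\le\bar\eps_k$. The minimax error over all such sequences, in all finite-dimensional normed parameter spaces, is
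\[
\min\Big\{\sum_k(2\bar\eps_k+\alpha_k)q_k+\frac{R^2}4\max_k\frac{p_k^2}{\rho_kq_k}\ :\ \sum_kp_k=1,\ \ 0\le p_k\le q_k\le\sum_{j\le k}p_j\Big\}.
\]
\end{corollary}
\begin{proof}
Every random tour satisfies these constraints. Conversely, given $(p,q)$, draw the first stop from $p$ and then visit each later $k$ independently with probability $(q_k-p_k)/\sum_{j<k}p_j$. This tour realizes $(p,q)$. The triangle inequality gives $\len(S)\le\sum_{k\in S}(2\bar\eps_k+\alpha_k)$, so Theorem~\ref{th:upper} gives the upper bound. Equality holds for all $S$ when $\theta_k=\theta^*+\bar\eps_ke_k/L$ in $(\R^N,\|\cdot\|_1)$, so Theorem~\ref{th:exact} gives the lower bound.
\end{proof}

We now compare simultaneous and sequential schemes for a constant penalty. Let $t_0=0$, and let $t_k>0$ solve $t_k^2-t_k=t_{k-1}^2$. Then $\sum_{j\le k}t_j=t_k^2$ and $t_k/k\to1/2$.

\begin{lemma}\label{lem:t}
Let $\rho_k=\rho$. Every random tour satisfies $p_k\le\rho\cM t_k$ for all $k$, and hence $\cM\ge1/(\rho t_N^2)$. Equality holds if $\cT=\{k,\ldots,N\}$ with probability $t_k/t_N^2$.
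\end{lemma}
\begin{proof}
Define $\tau_k\ge0$ by $\rho\cM\tau_k^2=\sum_{j\le k}p_j$. Since $q_k\le\sum_{j\le k}p_j$, we have $p_k\le\rho\cM\tau_k$. This means $\tau_k^2-\tau_{k-1}^2\le\tau_k$, so $\tau_k\le t_k$ by induction. Summing over $k$ gives $1\le\rho\cM t_N^2$. For the stated distribution, $q_k=t_k^2/t_N^2$.
\end{proof}

\noindent{\bf Remark:} For this distribution and $\eta=2/\cM$, the iterates of Algorithm~\ref{alg} do not depend on $N$, and no knowledge of the learning rate is needed. The error is at most
\[
\frac1{t_N^2}\Big(\frac{R^2}{4\rho}+\sum_{k\le N}t_k^2(2\eps_k+\alpha_k)\Big).
\]
This is $\mathcal O(1/N^2)$ for a linearly convergent learner, provided that $\sum_kk^2\alpha_k<\infty$.

\smallskip
Call a scheme \emph{flexible} if in round $k$ it may use any of $\theta_1,\ldots,\theta_k$ in~\eqref{eq:crit}, chosen adaptively. A \emph{sequential} scheme with $N'$ rounds fixes $s$ and uses $\theta_s$ in rounds $s,\ldots,N'$. For $\rho_k=\rho$ and $\alpha_k=0$, Theorem~\ref{th:exact} and Lemma~\ref{lem:t} show that the best sequential scheme has error
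\[
\Delta^{\rm seq}_{N'}\triangleq\min_{1\le s\le N'}\Big\{2\eps_s+\frac{R^2}{4\rho\,t^2_{N'-s+1}}\Big\}.
\]
Let $\Delta^{\rm flex}_N$ be the minimax value of $e_P$ (or of $e_D$) over flexible schemes with $N$ rounds.

\begin{theorem}[\textbf{Largest gain over sequential schemes}]\label{th:seq}
Let Assumption~\ref{as:prob} hold, with $\rho_k=\rho$ and $\alpha_k=0$.
\begin{enumerate}
\item[(i)] Let $N'\ge N$. Then $\Delta^{\rm seq}_{N'}\le\Delta^{\rm flex}_N$ holds for all learning sequences with nonincreasing $\eps_k$ if and only if
\[
\Sigma\triangleq\sum_{k=1}^N\frac{t_k}{t^2_{N'-k+1}}\le1 .
\]
\item[(ii)] The least such $N'$ is $(\kappa+o(1))N$, where $\kappa=1+1/\nu=1.7365\ldots$ and $\nu>0$ solves $\nu-\ln(1+\nu)=1/2$.
\item[(iii)] If $\eps_k=Ck^{-a}$ with $C,a>0$ and $a\ne2$, or if $\eps_k$ is nonincreasing and decays geometrically, then $\Delta^{\rm seq}_N/\Delta^{\rm flex}_N\to1$.
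\end{enumerate}
\end{theorem}
\begin{proof}
We first show that, for nonincreasing $\eps_k$,
\begin{equation}
\Delta^{\rm flex}_N\ge\underline\Delta_N\triangleq\min_\cT\Big\{2\sum_kp_k\eps_k+\frac{R^2\cM}4\Big\}.\label{eq:flex}
\end{equation}
Use the construction of Theorem~\ref{th:exact} for the scalar parameter $\|\theta-\theta^*\|$, which is $1$-Lipschitz in $\theta$. The distances become $|\eps_j-\eps_k|$, so $\len(S)=2\eps_{\min S}$ and the value of~\eqref{eq:main} is $\underline\Delta_N$. Suppose that round $k$ uses $\theta_j$ with $j\le k$. This adds the same amount $\eps_j-\eps_k$ to the costs of vertex $k$, of all later vertices and of the special vertices. So the answers remain valid, which proves~\eqref{eq:flex}.

(i) Let $\Sigma\le1$, and take a distribution that attains $\underline\Delta_N$. Average over $s$ with weights $p_s$ and use Lemma~\ref{lem:t}:
\[
\Delta^{\rm seq}_{N'}\le\sum_{s\le N}p_s\Big(2\eps_s+\frac{R^2}{4\rho\,t^2_{N'-s+1}}\Big)\le2\sum_sp_s\eps_s+\frac{R^2\cM}4\,\Sigma\le\underline\Delta_N .
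\]
Now let $\Sigma>1$ and $D>R^2/(4\rho)$. Place the estimates on a ray from $\theta^*$, with $2\eps_k=D-R^2/(4\rho\,t^2_{N'-k+1})$ for $k\le N'$. These errors are positive and decreasing, and $\Delta^{\rm seq}_{N'}=D$. On a ray, $\len(S)=2\eps_{\min S}$. So the distribution in Lemma~\ref{lem:t} gives
\[
\Delta^{\rm flex}_N\le\Delta_N\le D+\frac{R^2(1-\Sigma)}{4\rho\,t_N^2}<D .
\]

(ii) The sum $\Sigma$ decreases in $N'$. If $N\to\infty$ and $N'/N\to T>1$, then
\[
\Sigma\to\int_0^1\frac{2s\,ds}{(T-s)^2}=2\Big(\frac1{T-1}-\ln\frac{T}{T-1}\Big).
\]
This limit is strictly decreasing in $T$ and equals $1$ at $T=\kappa$.

(iii) By~\eqref{eq:flex} and Lemma~\ref{lem:t},
\[
\Delta^{\rm seq}_N\ge\Delta^{\rm flex}_N\ge2\eps_N+R^2/(4\rho t_N^2).
\]
If $a<2$, take $s=N-\lceil N^\xi\rceil$ with $a/2<\xi<1$. This gives $\Delta^{\rm seq}_N\le(2+o(1))\eps_N$. If $\eps_k=\mathcal O(k^{-a})$ for some $a>2$, take $s=\lceil N^\xi\rceil$ with $2/a<\xi<1$. This gives $\Delta^{\rm seq}_N\le(1+o(1))R^2/(4\rho t_N^2)$.
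\end{proof}

Thus the gain from simultaneous learning is bounded. The possible loss is not, because $\Delta_N$ also depends on the distances between the estimates.

\begin{theorem}[\textbf{Rates of simultaneous schemes}]\label{th:rates}
Let $\rho_k=\rho$, $\alpha_k=0$ and $0<a\le b$, and put $\chi\triangleq\min\{a,\frac{1+b}2,2\}$. Let $C,c>0$ be independent of $N$.
\begin{enumerate}
\item[(i)] If $\eps_k\le Ck^{-a}$ and $\delta_{k,k+1}\le Ck^{-b}$ for all $k$, then $\Delta_N=\mathcal O(N^{-\chi})$.
\item[(ii)] If $\eps_k\ge cN^{-a}$ for all $k\le N$ and $\delta_{jk}\ge cN^{-b}$ for all $j<k\le N$, then $\Delta_N=\Omega(N^{-\chi})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Use only the last $J=\lceil N/2\rceil$ rounds, renumbered $1,\ldots,J$. For an integer $r\in[1,J]$, let $\omega_i=\min\{i,r\}$ and $Z=\sum_i\omega_i\ge rJ/2$. Start at $i$ with probability $\omega_i/Z$, and visit $r$ consecutive rounds, stopping early at the horizon. Then $q_i\ge(1+\dots+\omega_i)/Z\ge\omega_i^2/(2Z)$, so $\rho\cM\le2/Z$. Hence
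\[
\Delta_N\le2C(N/2)^{-a}+C(r-1)(N/2)^{-b}+\frac{R^2}{\rho rJ}.
\]
Take $r=\min\{J,\lceil N^{(b-1)/2}\rceil\}$.

(ii) Let $Q=\E|\cT|=\sum_kq_k\le N$. Since $b\ge a$, every tour has $\len(S)\ge cN^{-a}+c|S|N^{-b}$. Moreover, $1\le N\sum_kp_k^2\le N\rho\cM Q$. So the objective in~\eqref{eq:main} is at least
\[
cN^{-a}+cQN^{-b}+\frac{R^2}{4\rho NQ}.
\]
The last term is $\Omega(N^{-2})$, and the last two terms sum to at least $R\sqrt{c/\rho}\,N^{-(1+b)/2}$.
\end{proof}

\noindent{\bf Remark:} Let $\theta_k=\theta^*+k^{-a}e_k$ in Euclidean $\R^N$, with $1<a<3$. Both parts of the theorem apply with $b=a$. So the best simultaneous scheme has error $\Theta(N^{-(1+a)/2})$, whereas freezing the estimate in round $\lceil N/2\rceil$ gives $\mathcal O(N^{-\min\{a,2\}})$.

Two parameters already suffice for a polynomial gap. In $\R^2=\mathbb C$, let $\theta_k=\theta^*+k^{-2}\exp(2\pi\mathrm i\sqrt2\,k)$. For $j<k\le N$ and $l=k-j$, the difference of the radii gives $\|\theta_j-\theta_k\|\ge2l/N^3$. The difference of the angles gives $\|\theta_j-\theta_k\|\ge4N^{-2}\,\mathrm{dist}(l\sqrt2,\mathbb Z)\ge1/(lN^2)$. Hence $\|\theta_j-\theta_k\|\ge N^{-5/2}$, and $\Delta_N=\Omega(N^{-7/4})$ although $\Delta^{\rm seq}_N=\mathcal O(N^{-2})$. By Proposition~\ref{pr:con}, both gaps persist when only the constraints are misspecified.

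\smallskip
Finally, we count first-order evaluations instead of subproblems. In the next two theorems, a deterministic scheme queries one point $x_k$ per round and receives values and (sub)gradients at $\theta_k$. The dimension is unrestricted, the stated hypotheses replace Assumption~\ref{as:prob}, and $R$ bounds the norm of a primal solution $x^*$.

\begin{theorem}[\textbf{Gradient oracle}]\label{th:grad}
Consider unconstrained problems on $\R^n$ in which each $f(\cdot;\theta)$ is convex with a $\beta$-Lipschitz gradient, $|f(x;\theta)-f(x;\theta')|\le\delta(\theta,\theta')$ for all $x$, and $\|x^*\|\le R$. The minimax value of $f(\bar x;\theta^*)-f^*$ after $N$ rounds is $\Delta_{N+1}$, computed with
\[
\theta_{N+1}=\theta^*,\qquad\alpha_k=0,\qquad\rho_1=\dots=\rho_N=1/\beta,\qquad\rho_{N+1}=1/(2\beta).
\]
\end{theorem}
\begin{proof}
{\bf Proof of the upper bound.} Take an optimal distribution. Appending $N+1$ to every tour leaves its length unchanged and does not increase $\cM$, so we may assume $q_{N+1}=1$. With $z_0=0$ and $\eta=2/\cM$, let
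\[
x_k=\frac{p_kz_{k-1}+\sum_{j<k}\pi_{jk}y_j}{q_k},\quad r_k=-\nabla f(x_k;\theta_k),\quad y_k=x_k+\frac{r_k}\beta,\quad z_k=z_{k-1}+\eta p_kr_k,
\]
skipping rounds with $q_k=0$. Return $\bar x=x_{N+1}$. The vectors $r_{N+1}$, $y_{N+1}$ and $z_{N+1}$ are used only in the analysis.

Define $G(y;\theta)=\inf_x\{\frac\beta2\|x-y\|^2-f(x;\theta)\}$. The function being minimized is convex. Stationarity therefore gives
\[
G(x^*;\theta^*)=-f^*,\qquad V_k\triangleq G(y_k;\theta_k)=\frac{\|r_k\|^2}{2\beta}-f(x_k;\theta_k).
\]
Testing $x=y-r_k/\beta$ and using the convexity of $f$ gives $G(y;\theta_k)\le V_k+\ip{r_k}{y-y_k}$. Also, $G(y;\theta)\le G(y;\theta')+\delta(\theta,\theta')$. Hence
\[
-f^*-V_k\le\eps_k+\ip{r_k}{x^*-y_k},\qquad V_j-V_k\le\delta_{jk}+\ip{r_k}{y_j-y_k}.
\]
Sum these along $\cT$, take expectations, and add $\|r_{N+1}\|^2/(2\beta)$ to both sides. This yields
\[
f(\bar x;\theta^*)-f^*\le\E[\len(\cT)]+\sum_{k\le N+1}\Big(p_k\ip{r_k}{x^*-z_{k-1}}-\rho_kq_k\|r_k\|^2\Big).
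\]
As in~\eqref{eq:sum}, the right-hand side is at most $\Delta_{N+1}$.

\noindent{\bf Proof of the lower bound.} Apply Lemma~\ref{lem:dual} with horizon $N+1$ and $0<\Delta<\Delta_{N+1}$, and put $s_k=\sqrt{c_k/\rho_k}$. Write $x_{N+1}=\bar x$, and choose orthonormal vectors with $v_k\perp x_1,\ldots,x_k$. Let
\begin{align*}
\psi(y;\theta)&=\max\Big\{-\delta(\theta,\theta^*),\ \max_{i\le N+1}\big(u_i-\delta(\theta,\theta_i)-s_i\ip{v_i}{y}\big)\Big\},\\
f(x;\theta)&=\min_y\Big\{\psi(y;\theta)+\tfrac\beta2\|y-x\|^2\Big\}.
\end{align*}
This Moreau envelope has the required convexity, smoothness and dependence on $\theta$. In round $k$, compute the minimizer $y_k$ using only the pieces $i\le k$. Then $\beta(y_k-x_k)$ is a convex combination of $s_1v_1,\ldots,s_kv_k$. So piece $k$ is at least $u_k-c_k$ at $y_k$, and $v_i\perp y_k$ for $i>k$. By~\eqref{eq:chain}, no omitted piece is larger at $y_k$. Hence $y_k$ is also the minimizer for $\psi$, and the answer in round $k$ does not depend on $v_{k+1},\ldots,v_{N+1}$.

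At $\theta^*$, we have $\psi\ge0$, and $\psi$ vanishes at $x^*=\sum_i(b_i/s_i)v_i$. So $f^*=0$ and $\|x^*\|<R$. The last piece gives $f(\bar x;\theta^*)\ge u_{N+1}-s_{N+1}^2/(2\beta)=u_{N+1}-c_{N+1}=\Delta$.
\end{proof}

When $\theta_k=\theta^*$ for all $k$, this is the value found in~\cite{KF,Drori}. For nonsmooth problems, the bounds depend only on the errors $\eps_k$.

\begin{theorem}[\textbf{Subgradient oracle}]\label{th:sub}
Let $X$ be closed and convex with $0\in X$, and let $\|x^*\|\le R$. Suppose that $f$ and $H\triangleq\max_ih_i$ are convex and $M$-Lipschitz in $x\in\R^n$, and $L$-Lipschitz in $\theta$. Define $W,W'>0$ by
\[
\sum_{k=1}^N[W-2\eps_k]_+^2=M^2R^2,\qquad (W')^2+\sum_{k=1}^N[W'-2\eps_k]_+^2=M^2R^2 .
\]
Then the minimax value of $\max\{f(\bar x;\theta^*)-f^*,\,H(\bar x;\theta^*)\}$ after $N$ rounds lies in $[W',W]$.
\end{theorem}
Note that $W'$ is the value of $W$ after one additional call at $\theta^*$.
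\begin{proof}
{\bf Proof of the upper bound.} We use Polyak's switching rule~\cite{Polyak}. Let $w_k=[W-2\eps_k]_+$, $x_1=0$ and $x_{k+1}=\Pi_X(x_k-w_k\zeta_k/M^2)$. If $H(x_k;\theta_k)\le W-\eps_k$, call $k$ \emph{productive} and take $\zeta_k\in\partial f(x_k;\theta_k)$. Otherwise, take $\zeta_k\in\partial H(x_k;\theta_k)$. Telescoping $\|x_k-x^*\|^2$ and using $\sum_kw_k^2=M^2R^2$ gives
\[
\sum_kw_k\big(\ip{\zeta_k}{x_k-x^*}-w_k\big)\le0 .
\]
Consider the rounds with $w_k>0$. The bracket is positive if $k$ is not productive, and it is at least $f(x_k;\theta^*)-f^*-W$ if $k$ is productive. So the productive rounds have positive total weight, and their weighted average $\bar x$ satisfies $f(\bar x;\theta^*)-f^*\le W$. Each productive point has $H(x_k;\theta^*)\le W$, and hence so does $\bar x$.

\noindent{\bf Proof of the lower bound.} Take $X=\R^n$, $h=0$, $\theta_{N+1}=\theta^*$ and $x_{N+1}=\bar x$. Choose orthonormal vectors with $v_k\perp x_1,\ldots,x_k$, and let
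\[
f(x;\theta)=\max\Big\{-\delta(\theta,\theta^*),\ \max_{i\le N+1}\big(W'-\eps_i-\delta(\theta,\theta_i)-M\ip{v_i}{x}\big)\Big\}.
\]
At $(x_k,\theta_k)$, piece $k$ equals $W'-\eps_k$. This exceeds the first term, and by the triangle inequality it is at least every later piece. So round $k$ can be answered using $v_1,\ldots,v_k$ only. The point $x^*=\sum_i[W'-2\eps_i]_+v_i/M$ has norm $R$ and attains $f^*=0$, while $f(\bar x;\theta^*)\ge W'$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined what learning costs a deterministic black-box AL scheme on convex programs that are Lipschitz in the parameter and have a bounded multiplier. There are two main findings. (i) The dimension-free minimax error is exactly the tour formula~\eqref{eq:main}, and Algorithm~\ref{alg} attains it. (ii) For a constant penalty, exact subproblems and nonincreasing learning errors, optimizing while learning reduces the number of rounds by a factor of at most $1.7365\ldots+o(1)$. Always using the newest estimate can instead worsen the exponent of the rate.

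Our lower bounds allow the worst-case problem to depend on the learning sequence. The case of random estimates that are independent of the problem remains open. So do randomized schemes, and the exact constant when only the constraints are misspecified.

\end{document}
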